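# Identification Of A Regression Curve From One Curved Arc Of Its Gaussian Zero-Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jump in a regression curve can be located at a zero-crossing of a smoothed second order derivative, and a roof or valley at one of a third order derivative. The located point moves when the bandwidth changes. We determine what this movement reveals when the kernel is Gaussian. Consider a curve on a bounded interval, continued on both sides by polynomials of degree less than $k$. We prove that an arbitrarily short arc of one zero-crossing of its smoothed $k$-th derivative, known exactly, determines the curve up to a constant factor and such a polynomial. The only exceptions are arcs that are linear in the squared bandwidth, which come from an exact symmetry. The result extends to $k$-th derivatives with tails lighter than $\exp(-Cx^2\ln|x|)$ for every $C$, and no single $C$ suffices. For bounded curves that vanish outside the interval, the recovery is logarithmically stable. We also prove a version of Marr's conjecture for all integrable, compactly supported images in every dimension $d\ge2$, in which the coordinates have separate bandwidths ranging over an arbitrarily small open set.

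Key Words: Edge detection; Gaussian kernel; Heat equation; Identifiability; Jumps; Marr's conjecture; Mode tree; Nonparametric regression; Roof edges; Zero-crossings.

## 1 Introduction

Jumps and roofs/valleys are often the main features reported from a regression analysis. Joo and Qiu (2009) locate a jump where the estimated first order derivative is large and the estimated second order derivative crosses zero. They locate roofs/valleys in the same way, one order higher. Their starting point is that zero-crossings carry useful information about the curve. This paper asks how much. Specifically, if one detected jump is followed while the bandwidth varies slightly, what does its path say about the rest of the curve?

In image processing, the assertion that the zero-crossings of the Gaussian-smoothed Laplacian at many scales determine an image is known as Marr's conjecture (cf., Marr and Hildreth 1980, Marr 1982). Yuille and Poggio (1985) gave a local reconstruction for almost all signals, assuming that the smoothed signal is a polynomial; see also Mokhtarian (1989). Hummel and Moniot (1989) obtained uniqueness when gradients along the zero-crossings are supplied too. Meyer (1993) found periodic counterexamples. The strongest result for curves that we know of is due to Allen and Kon (2014). They proved that an exponentially decaying function on the line is determined, up to a factor, by the complete zero sets of its smoothed second derivative at a sequence of scales with a positive or infinite limit point. In higher dimensions, their result is conditional on a statement about polynomials.

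A jump detector supplies much less than complete zero sets, since its thresholds discard most zero-crossings. There is also a structural obstacle. The argument of Allen and Kon rests on the behavior of zero-crossings at infinite bandwidth, which is described by roots of Hermite polynomials. If a curve has different levels at its two ends, as a single step does, the relevant polynomial has degree one. Its root is shared by all odd Hermite polynomials, and the argument gives no uniqueness. The same happens for the mode of a smoothed density.

In this paper, we settle the single-arc problem for the Gaussian kernel, for derivatives of every order and without genericity assumptions. On a bounded design interval, an arc determines the curve, up to the unavoidable factor and polynomial, if and only if it is not a linear function of the squared bandwidth (Theorem 1). We find the scale of tail decay at which this stops being true (Theorem 2), and we bound the effect of errors in the arc (Theorem 3). For compactly supported surfaces smoothed with one bandwidth per coordinate, a single patch of zero-crossings suffices, apart from explicit exceptions (Theorem 4). This yields Marr's assertion for such smoothing in every dimension, with no condition on the sign or the moments of the image (Theorem 5). We do not treat surfaces whose bandwidths are constrained to be equal.

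The proof continues the arc to complex bandwidths. Its main step shows that a curved arc must collide there with another zero, even if it meets none at any real bandwidth. At the collision we expand in Hermite polynomials and use Schur's irreducibility theorem. This last step is the idea that Allen and Kon use at infinite bandwidth. The local structure of complex zeros of heat solutions was studied by Papanicolaou *et al.* (2019). Hall *et al.* (2023) showed that the zeros of a Gaussian analytic function move approximately along lines under the heat flow. We construct lines of a similar form that the zeros must avoid, using a maximum point as in Wiman–Valiron theory (cf., Hayman 1974).

Section 2 defines the objects involved, and Section 3 states the theorems. Two consequences for observed data are given in Section 4, followed by some remarks in Section 5. All proofs are in the Appendix.

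## 2 Zero-Crossings of Smoothed Curves and Surfaces

Arcs are defined in Subsection 2.1, the admissible curves in Subsection 2.2, and the corresponding objects for surfaces in Subsection 2.3.

### 2.1 Arcs of a curve

Let $K$ be the standard normal density and $K_h(x)=K(x/h)/h$. For a regression function $f$ and an integer $k\ge0$, put
$$D_kf(x,h)=(f^{(k)}*K_h)(x), \tag{1}$$
where $f^{(k)}$ is a derivative in the sense of distributions. Suppose that the local quadratic fit of Joo and Qiu (2009) is given Gaussian weights instead of compactly supported ones, and is applied to $f$ on the whole line. It then returns $D_1f$ and $D_2f$ as its derivative estimates. Thus $k=2$ corresponds to jumps, $k=3$ to roofs/valleys, and $k=1$ to the peaks displayed by SiZer (Chaudhuri and Marron 1999).

An *arc of order $k$* of $f$ is a real-analytic function $z$ on an open interval $I\subset(0,\infty)$ such that
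$$D_kf(z(h),h)=0,\quad\text{for } h\in I .$$
Every simple zero of $D_kf(\cdot,h)$ lies on an arc, by the implicit function theorem. The arc is called *straight* if $z(h)=\beta+\alpha h^2$ for some real $\alpha$ and $\beta$, and *curved* otherwise. Arcs do not change if $f$ is multiplied by a nonzero constant, or if a polynomial of degree less than $k$ is added to it.

### 2.2 Admissible curves

Let $\mathcal F_k$ consist of the real distributions $f$ for which $f^{(k)}=\sum_{j=0}^J\mu_j^{(j)}$, where $J$ is finite and the signed measures $\mu_j$ satisfy
$$\int\exp\{Cy^2\ln(2+|y|)\}\,d|\mu_j|(y)<\infty \tag{2}$$
for every $C>0$. This holds whenever $f^{(k)}$ has compact support. So $\mathcal F_k$ contains every integrable function on $[0,1]$, continued on each side by zero or by any polynomial of degree less than $k$. There may be any number of jumps and roofs/valleys, and no smoothness is required between them.

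### 2.3 Patches of a surface

Let $f$ be integrable with compact support in $\mathbb R^d$, where $d\ge2$. For $h=(h_1,\ldots,h_d)\in(0,\infty)^d$, write $K_h(x)=\prod_jK_{h_j}(x_j)$ and
$$Lf(x,h)=\Delta(f*K_h)(x).$$
A *patch* of $f$ is a nonempty connected real-analytic hypersurface in $\mathbb R^d\times(0,\infty)^d$, however small, on which $Lf=0$. It is *straight* if it lies in a set $\{x_j=\beta+\alpha h_j^2\}$ for some $j$, $\alpha$ and $\beta$, and *curved* otherwise.

## 3 Some Identification Properties

Our main result characterizes the arcs that determine a curve.

**Theorem 1.** Assume that $k\ge0$, $f\in\mathcal F_k$ and $f^{(k)}\neq0$.

(i) Let $z$ be a curved arc of order $k$ of $f$, defined on $I$. If $g\in\mathcal F_k$ and $D_kg(z(h),h)=0$ for infinitely many $h$ in a compact subinterval of $I$, then $g^{(k)}=cf^{(k)}$ for a constant $c$.

(ii) The function $\beta+\alpha h^2$ is an arc of order $k$ of $f$ if and only if $e^{\alpha y}f^{(k)}(y)$ is odd about $\beta$. Every straight arc is shared by an infinite-dimensional space of smooth, compactly supported functions.

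By part (i), a curved path of one detected jump fixes the number, positions and relative sizes of all the jumps and roofs/valleys, as well as the continuous part of the curve. The competitor $g$ need not have the same support or smoothness as $f$. The next result shows that the tail condition cannot be relaxed to any fixed constant.

**Theorem 2.** Let $k\ge0$, $C>0$ and $0<\gamma<1/(2C)$. There is an infinite-dimensional space of smooth functions $g$ such that $g(y)\,dy$ and $g^{(k)}(y)\,dy$ satisfy (2) with this $C$, and
$$D_kg\big(h^2e^{-\gamma/(2h^2)},h\big)=0,\quad\text{for all } h>0 .$$

In particular, decay faster than every Gaussian is not enough for Theorem 1(i). To describe the effect of an inexact arc, let $\|g\|_*$ be the supremum of $|\int g\psi|$ over real $\psi$ with $|\psi|\le1$ and Lipschitz constant at most 1.

**Theorem 3.** Let $f\ne0$ be bounded and vanish outside $[0,1]$. Let $z$ be a curved arc of order $k$ of $f$ on $I$, and let $I_0\subset I$ be a compact interval of positive length. For each $\kappa\in(0,1/2)$ there is a constant $C=C(f,z,k,I_0,\kappa)$ with the following property. If $g$ vanishes outside $[0,1]$, $|g|\le1$, and $|D_kg(z(h),h)|\le\epsilon$ on $I_0$, where $0<\epsilon\le1/2$, then
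$$\inf_{c\in\mathbb R}\|g-cf\|_*\le C\{\ln(1/\epsilon)\}^{-\kappa}.$$
No such constant exists for $\kappa=1$.

Thus the recovery is continuous, but only logarithmically so. For surfaces, we have the following two results.

**Theorem 4.** Let $d\ge2$, and let $f\neq0$ and $g$ be integrable with compact support in $\mathbb R^d$. If $Lg$ vanishes on a curved patch of $f$, then $g=cf$ almost everywhere for a constant $c$.

**Theorem 5.** Let $f$ and $g$ be as in Theorem 4, and let $\mathcal H\subset(0,\infty)^d$ be a nonempty open set. Assume that, for each $h\in\mathcal H$, $Lg(\cdot,h)$ vanishes wherever $Lf(\cdot,h)$ changes sign. Then $g=cf$ almost everywhere for a constant $c$.

The set $\mathcal H$ can be an arbitrarily small neighborhood of a single isotropic bandwidth $(h_0,\ldots,h_0)$. Theorem 5 has no exceptional images, because the zero-crossings of a compactly supported image can never all be straight.

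## 4 Two Consequences for Observed Data

Theorem 1 needs no smoothness, so it applies directly to an estimator. Let $Y_1,\ldots,Y_n$ be responses at $x_1<\cdots<x_n$, with $n\ge3$, and put $e_i=(x_i+x_{i+1})/2$. Let $f_n(x)$ be the response at the design point nearest to $x$. Then
$$D_2f_n(x,h)=\sum_{i=1}^{n-1}(Y_{i+1}-Y_i)K_h'(x-e_i)$$
is a second derivative estimator of the type studied by Gasser and Müller (1984).

**Corollary 1.** Assume that $Y_2-Y_1$ and $Y_n-Y_{n-1}$ are nonzero and different, as holds almost surely when the responses have a joint density. Then every arc $z$ of order 2 of $f_n$ is curved. For almost every $(h_1,\ldots,h_{n-2})\in I^{n-2}$, the solutions of
$$\sum_{i=1}^{n-1}v_iK_{h_l}'(z(h_l)-e_i)=0,\quad l=1,\ldots,n-2,$$
are exactly the multiples of $(Y_{i+1}-Y_i)_{i=1}^{n-1}$.

So the exact positions of one detected jump at $n-2$ bandwidths return all the responses, up to an affine transformation. The detected jump may even be a false one. A similar statement holds for the mode tree of Minnotte and Scott (1993).

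**Corollary 2.** Let $P$ be a probability measure satisfying (2) for every $C$, for instance an empirical distribution. Any nonconstant arc of critical points of $P*K_h$ determines $P$ among all such measures. A constant arc at $\beta$ occurs if and only if $P$ is symmetric about $\beta$.

## 5 Concluding Remarks

With a Gaussian kernel and a bounded design interval, the drift of a zero-crossing is either explained by an exact symmetry, or it encodes the whole curve up to a factor and a polynomial. Theorem 3 shows that decoding requires very high precision, so these results concern information and are not a proposal for a practical estimator.

Several questions remain. The best exponent in Theorem 3 lies between $1/2$ and $1$, and we have not determined it. Our proofs use the heat equation, and so do not cover compactly supported kernels. Finally, Theorems 4 and 5 vary one bandwidth while the others are fixed, and say nothing about the family $h_1=\cdots=h_d$ alone.

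## Appendix

Throughout, $N$ is a standard normal variable, and $C$ denotes constants that may change from line to line. We use the following classical results.

The Hermite polynomials are defined by $e^{\eta t-t^2/2}=\sum_mH_m(\eta)t^m/m!$. They are monic, with integer coefficients and simple roots. Schur (1929, 1931) proved that $H_{2m}$, for $m\ge2$, and $H_{2m+1}(\eta)/\eta$, for $m\ge1$, are irreducible over the rationals. These polynomials are distinct, and $H_2=\eta^2-1$. Hence:

**(S)** Two different Hermite polynomials have no common nonzero root.

Schottky's theorem (cf., Conway 1978) states that a holomorphic function on a disc that omits 0 and 1, and has modulus at most 1 at the center, is bounded by an absolute constant on the concentric disc of half the radius. Also, an entire function of exponential type zero that is polynomially bounded on a line is a polynomial (cf., Boas 1954, Chapter 6).

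### A Proof of Theorem 1

Let $\mu=f^{(k)}\ne0$. We work with the Appell transform of (1) (cf., Widder 1975),
$$U(\xi,s)=\langle\mu,e^{\xi y-sy^2/2}\rangle,\quad(\xi,s)\in\mathbb C^2 .$$
By (2), $U$ is entire, and it satisfies $U_s+U_{\xi\xi}/2=0$. Moreover,
$$D_kf(x,h)=K_h(x)\,U(x/h^2,1/h^2).$$
An arc $z$ therefore gives a function $\phi(s)=s\,z(s^{-1/2})$ with $U(\phi(s),s)=0$. The arc is $\beta+\alpha h^2$ exactly when $\phi(s)=\alpha+\beta s$.

By Fubini's theorem,
$$U(\xi,s)=E\,U(\xi+\sqrt{s'-s}\,N,\,s'),\quad\text{for all }\xi,s,s'\in\mathbb C. \tag{3}$$
Since $U(\cdot,0)$ is the Laplace transform of $\mu$, it follows that no function $U(\cdot,s)$ vanishes identically.

The $j$-th derivative of $e^{\xi y-sy^2/2}$ in $y$ is at most $C(1+|\xi|+|s|)^j(1+|y|)^j|e^{\xi y-sy^2/2}|$ in modulus. Together with (2), this gives
$$\ln|U(\xi,s)|\le C+|\xi|^2,\quad\text{for } s\text{ in a compact set}, \tag{4}$$
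$$|U(\xi,s)|\le C(1+|\xi|+|s|)^J\exp\{|\xi|^2/(2\operatorname{Re}s)\},\quad\text{for }\operatorname{Re}s>0, \tag{5}$$
$$\ln^+|U(\xi,0)|=o(|\xi|^2/\ln|\xi|),\quad\text{as }|\xi|\to\infty. \tag{6}$$
For (6), note that $r|y|-Cy^2\ln(2+|y|)\le\max\{r^{3/2},r^2/(2C\ln r)\}$ for $r>1$, by considering $|y|\le\sqrt r$ and $|y|>\sqrt r$ separately, and that $C$ is arbitrary in (2).

Any entire solution $W$ of $W_s+W_{\xi\xi}/2=0$ has the Taylor expansion
$$W(\xi_0+\tau\eta,s_0+\tau^2)=\sum_{m\ge0}w_m\tau^mH_m(\eta),\qquad w_m=\frac{\partial_\xi^mW(\xi_0,s_0)}{m!}. \tag{7}$$
The first lemma records the resulting local picture (cf., Papanicolaou *et al.* 2019).

**Lemma 1.** Suppose that $U(\cdot,s_0)$ has a zero of order $m_0$ at $\xi_0$. For small $\tau\ne0$, the zeros of $U(\cdot,s_0+\tau^2)$ near $\xi_0$ are simple and equal $\xi_0+\tau\eta_i(\tau)$, $i=1,\ldots,m_0$. The $\eta_i$ are holomorphic near 0, and the $\eta_i(0)$ are the roots of $H_{m_0}$. If $\eta_i(0)=0$, then $\tau\eta_i(\tau)$ is a holomorphic function of $\tau^2$.

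*Proof.* Divide (7) for $U$ by $\tau^{m_0}$, and apply the implicit function theorem at each root of $H_{m_0}$. By Rouché's theorem there are no further zeros near $\xi_0$. If $\eta_i(0)=0$, then $-\eta_i(-\tau)$ is a solution with the same initial value, so $\eta_i$ is odd. ∎

The next two lemmas limit the speed at which a zero can move.

**Lemma 2.** Let $s_0,a\in\mathbb C$, $\rho>0$ and $F=U(\cdot,s_0)$. Suppose that $|F(\xi)|\exp\{-|\xi-a|^2/(6\rho)\}$ attains its maximum over $\mathbb C$ at $b$. Put $p=\overline{(b-a)}/(3\rho)$. Then
$$U(b+pt,s_0+t)\neq0,\quad\text{for all complex } t\text{ with }|t|\le\rho .$$

*Proof.* Let $G(\eta)=F(b+\eta)e^{-p\eta}/F(b)=\sum_mG_m\eta^m$. Then $G_0=1$, and maximality gives $|G(\eta)|\le\exp\{|\eta|^2/(6\rho)\}$. Cauchy's estimate on $|\eta|^2=3\rho m$ gives $|G_m|\le\{e/(3\rho m)\}^{m/2}$. From the definition of $U$,
$$U(b+pt,s_0+t)=F(b)\,e^{p^2t/2}\,E\,G(\sqrt{-t}\,N).$$
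Since $EN^{2m}=1\cdot3\cdots(2m-1)\le m^m$, we have $E|N|^m\le m^{m/2}$, and the series can be integrated term by term. The odd terms vanish, so
$$|E\,G(\sqrt{-t}\,N)-1|\le\sum_{m\ge1}(e/6)^m<1 .\qquad∎$$

**Lemma 3.** There are absolute constants $\epsilon_0\in(0,1/24]$ and $C_0$ with the following property. Let $\phi$ be holomorphic for $|s-s_0|<\rho$, with $U(\phi(s),s)=0$. Suppose that $r,\lambda>0$ satisfy $\lambda\rho\le\epsilon_0$, $|\phi(s_0)|\le r$, and
$$\max_{|\xi|\le r}\ln|U(\xi,s_0)|\ge-\lambda r^2,\qquad\ln|U(\xi,s_0)|\le\lambda(r^2+|\xi|^2)\ \text{ for all }\xi. \tag{8}$$
Then $|\phi(s)-\phi(s_0)|\le C_0(\lambda\rho)^{1/3}r$ for $|s-s_0|\le\rho/2$.

*Proof.* Put $\theta=(\lambda\rho)^{1/3}$ and $l=\theta r$, so that $l^2/\rho=\lambda r^2/\theta$. Let $F=U(\cdot,s_0)$ and $|a|\le2r$. We first show that
$$\Psi(\xi)=\ln|F(\xi)|-|\xi-a|^2/(6\rho)$$
attains its maximum within distance $l$ of $a$.

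The function $M(t)=\max_{|\xi-a|\le t}\ln|F(\xi)|$ is convex in $\ln t$. By (8), $M(3r)\ge-\lambda r^2$ and $M(6r)\le65\lambda r^2$. Hence $M(l/2)\ge-67\lambda r^2\log_2(6/\theta)$, and
$$\max_{|\xi-a|\le l/2}\Psi\ge-\lambda r^2\{67\log_2(6/\theta)+1/(24\theta)\}.$$
If $t=|\xi-a|\ge l$, then $|\xi|^2\le8r^2+2t^2$, and
$$\Psi(\xi)\le9\lambda r^2+2\lambda t^2-t^2/(6\rho)\le\lambda r^2\{9-1/(12\theta)\}.$$
For small enough $\epsilon_0$ the second bound is below the first, which proves the claim. We may also assume $6\theta\le1$.

Apply Lemma 2 at $a_1=\phi(s_0)$ and at $a_2=\phi(s_0)+6l$. We obtain affine functions $\ell_1,\ell_2$ such that $U(\ell_i(s),s)\ne0$ and $|\ell_i(s)-a_i|\le4l/3$ for $|s-s_0|\le\rho$. In particular, $3l\le|\ell_2-\ell_1|\le9l$. The holomorphic function $(\phi-\ell_1)/(\ell_2-\ell_1)$ omits 0 and 1, and has modulus at most 1 at $s_0$. Schottky's theorem finishes the proof. ∎

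We can now show that a curved arc must run into a collision.

**Lemma 4.** Let $\phi$ correspond to a curved arc, and let $D$ be the disc of convergence of its Taylor series at a real point $s_1$ of its domain. Then $D$ is bounded. There are $s_0\in\partial D$ and $\xi_0\in\mathbb C$ such that
$$\phi(s)=\xi_0+\tau\eta(\tau),\qquad\tau=\sqrt{s-s_0}, \tag{9}$$
for $s\in D$ near $s_0$, with $\eta$ holomorphic near 0. The number $\eta_0=\eta(0)$ is a nonzero root of $H_{m_0}$, where $m_0$ is the order of the zero of $U(\cdot,s_0)$ at $\xi_0$.

*Proof.* **Step 1: the conclusion holds if $D$ is bounded.** Choose a singular point $s_0\in\partial D$ of the Taylor series. For large $j$, let $t_j$ be the point at distance $2^{-j}$ from $s_0$ on the radius ending at $s_0$.

The continuous function $\max_{|\xi|\le1}|U(\xi,s)|$ has a positive minimum on $\overline D$. With (4), this shows that (8) holds at $t_j$ with $r=r_j=1+|\phi(t_j)|$ and with $\lambda$ independent of $j$. Lemma 3 with $\rho=2^{-j}$ gives, for large $j$,
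$$|\phi(s)-\phi(t_j)|\le C2^{-j/3}r_j,\quad\text{for } s\in[t_j,t_{j+1}].$$
Thus $r_{j+1}\le(1+C2^{-j/3})r_j$. So the $r_j$ are bounded, and $\phi$ has a finite limit $\xi_0$ along the radius.

By continuity, $\phi$ agrees with a single branch from Lemma 1 on the end of the radius. By the identity theorem it does so on all of $D$ near $s_0$. If $\eta_0$ were zero, Lemma 1 would continue $\phi$ holomorphically across $s_0$. Hence $\eta_0\neq0$.

It remains to assume that $\phi$ is entire and to deduce that it is affine.

**Step 2: $\phi$ has exponential type zero.** Fix $\delta>0$. Apply Lemma 3 at the point 0, with $\rho$ large, $\lambda=\epsilon_0/\rho$ and $r=e^{\delta\rho}$. The first part of (8) holds because $\lambda r^2\to\infty$. By (6), $\ln|U(\xi,0)|\le\lambda|\xi|^2$ for $|\xi|\ge r$, and the maximum modulus principle then gives the second part. Thus $|\phi(s)|\le Ce^{\delta\rho}$ for $|s|\le\rho/2$, as required.

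(If $\mu$ has compact support, then $\ln|U(\xi,0)|\le C(1+|\xi|)$, and $r$ can be a constant multiple of $\rho$. In that case $\phi$ is affine already by Liouville's theorem.)

**Step 3: $\phi$ is a polynomial.** Write $\sigma=\operatorname{Re}s$, and consider only $\sigma\ge1$. By (5) and the inequality $J|\xi|\le|\xi|^2/(2\sigma)+J^2\sigma/2$, there is $C_1\ge1$ such that
$$\ln|U(\xi,s)|\le(r^2+|\xi|^2)/\sigma,\quad\text{whenever } r\ge C_1|s|. \tag{10}$$
Call $r$ *admissible at $s$* if
$$r\ge C_1|s|,\qquad|\phi(s)|\le r,\qquad\max_{|\xi|\le r}\ln|U(\xi,s)|\ge-r^2/\sigma.$$
Let $r$ be admissible at $s$, and let $|s'-s|\le\epsilon_0\sigma/2$ with $\sigma'=\operatorname{Re}s'\ge1$. We claim that $C_2r$ is admissible at $s'$, where $C_2=\max(9,1+C_0)$.

We have $|s'|\le2|s|$ and $\sigma/2\le\sigma'\le2\sigma$. Lemma 3 with $\lambda=1/\sigma$ and $\rho=\epsilon_0\sigma$ gives $|\phi(s')|\le(1+C_0)r$. For the third condition, put $T=r^2/\sigma\ge1$, and choose $|\xi|\le r$ with $|U(\xi,s)|\ge e^{-T}$. By (10) at $s'$, with $2r$ in place of $r$, the integrand in (3) has modulus at most $\exp(12T+N^2/8)$. So the event $\{N^2>64T\}$ contributes at most
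$$e^{-4T}Ee^{3N^2/8}=2e^{-4T}\le e^{-T}/2$$
to (3). Hence some $\xi'$ with $|\xi'|\le9r$ satisfies $|U(\xi',s')|\ge e^{-T}/2\ge\exp(-4r^2/\sigma')$. This proves the claim.

Some $r$ is admissible at 1. For real $\omega$, the path
$$1\to1+|\omega|\to1+|\omega|+i\omega\to1+i\omega$$
can be covered in $O(\ln(2+|\omega|))$ steps of the above kind. Therefore $|\phi(1+i\omega)|\le C(2+|\omega|)^C$. Together with Step 2, this shows that $\phi$ is a polynomial.

**Step 4: its degree is at most one.** The polynomial $\phi$ is real. Suppose that its degree is at least two. After reflecting the $x$-axis if necessary, its leading coefficient is positive. The function $u(x,t)=D_kf(x,\sqrt t)$ solves $u_t=u_{xx}/2$ and vanishes on $x=t\phi(1/t)$. There are $c>0$ and $t_0\le1$ with $t\phi(1/t)\ge c/t$ for $0<t\le t_0$.

On the region $\Omega=\{0<t\le t_0,\ x\ge t\phi(1/t)\}$ we have $t\ge c/x$. Splitting the convolution at $y=x/2$ gives
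$$|u(x,t)|\le Ct^{-(J+1)/2}\Big\{e^{-x^2/(16t)}+\sum_j|\mu_j|([x/2,\infty))\Big\},$$
which tends to zero uniformly on $\Omega$ as $x\to\infty$. The set $\Omega\cap\{x\le X\}$ is compact in $\{t>0\}$, and its parabolic boundary lies on the zero curve and on $x=X$. The maximum principle, with $X\to\infty$, gives $u=0$ on $\Omega$. Then $U\equiv0$, a contradiction.

So an entire $\phi$ is affine, which is impossible for a curved arc. ∎

**Proof of part (i).** Let $V$ be the transform of $g^{(k)}$. The analytic function $V(\phi(s),s)$ vanishes on the real domain of $\phi$, and hence on $D$. With the notation of Lemma 4, choose $c\in\mathbb C$ so that $W=V-cU$ has $w_{m_0}=0$ in (7).

Suppose that $W\not\equiv0$, and let $m\ne m_0$ be the first index with $w_m\ne0$. Substitute (9) into (7), divide by $\tau^m$, and let $s\to s_0$ in $D$. This gives $H_m(\eta_0)=0$, contrary to (S). Hence $V=cU$. So $g^{(k)}=cf^{(k)}$, and $c$ is real.

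**Proof of part (ii).** The identity $U(\alpha+\beta s,s)\equiv0$ says that $\langle e^{\alpha y}\mu,e^{-s(y-\beta)^2/2}\rangle=0$ for all $s$. Expanding at $s=0$, this means that all even moments of $e^{\alpha y}\mu$ about $\beta$ vanish. Its Laplace transform is entire, so this is equivalent to oddness about $\beta$.

Now take any smooth, compactly supported $\psi$ that is odd about $\beta$ and satisfies $\int y^je^{-\alpha y}\psi(y)\,dy=0$ for $0\le j<k$. These functions form an infinite-dimensional space. Each $e^{-\alpha y}\psi$ is the $k$-th derivative of a smooth, compactly supported function having the arc $\beta+\alpha h^2$. ∎

### B Proof of Theorem 2

For $a\in[1,2]$, define the signed measure
$$\nu_a=\sum_{i=0}^\infty\ \sum_{y=\pm\sqrt{\gamma(a+i)}}\frac{(-1)^iy^{i-1}}{i!}\,\delta_y .$$
Uniformly in $a$, the $i$-th masses have modulus $\exp\{-\tfrac12i\ln i+O(i)\}$, while $2Cy^2\ln(2+|y|)=C\gamma\,i\ln i+O(i)$ at their locations. Since $C\gamma<1/2$, the $\nu_a$ satisfy (2) with constant $2C$, uniformly in $a$.

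For $s>0$ put $q=e^{-\gamma s/2}$, so that $e^{-sy^2/2}=q^{a+i}$ at the $i$-th pair of points. Expanding $e^{qy}$ in an absolutely convergent series gives
$$\int e^{qy-sy^2/2}d\nu_a(y)=q^a\sum_{m\ge0}\frac{q^m}{m!}\sum_{i=0}^m(-1)^i\binom mi\sum_{y=\pm\sqrt{\gamma(a+i)}}y^{m-1}.$$
For even $m$ the innermost sum is zero. For odd $m$ it is a polynomial in $i$ of degree $(m-1)/2<m$, so its $m$-th difference is zero. Hence $\nu_a*K_h$ vanishes at $h^2e^{-\gamma/(2h^2)}$ for all $h$.

Let $\chi$ be smooth with compact support in $(1,2)$. Then $\nu=\int\chi(a)\nu_a\,da$ has a smooth density, and its restriction to $\gamma<y^2<2\gamma$ determines $\chi$. Impose the $k$ linear conditions $\int y^j\,d\nu=0$, $0\le j<k$, and let $g$ be the $k$-fold integral of $\nu$ from $-\infty$. The conditions make $g$ equal to the $k$-fold integral from $+\infty$ as well. Since $\nu$ satisfies (2) with constant $2C$, it follows that $g$ satisfies it with constant $C$. These $g$ form the required space. ∎

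### C Proof of Theorem 3

Apply Lemma 4 with $s_1^{-1/2}$ interior to $I_0$, and define $c$, $W$ and $w_m$ as in the proof of Theorem 1(i). No constant below depends on $g$ or $\epsilon$, and we may assume that $\epsilon$ is small.

We have $|c|\le C$, and $W$ is bounded on compact sets uniformly in $g$. Also, $|W(\phi(s),s)|\le C\epsilon$ on a real segment around $s_1$. Apply the two-constants theorem (cf., Ransford 1995), first in a subdisc of $D$ and then in a disc of the $\tau$-plane. It gives $\theta,\tau_0\in(0,1)$ such that
$$\Big|\sum_mw_m\tau^mH_m(\eta(\tau))\Big|\le C\epsilon^\theta,\quad\text{for }|\tau|\le\tau_0. \tag{11}$$

Since $H_m(\eta)=E(\eta+iN)^m$, we have $|H_m(\eta)|\le(|\eta|+\sqrt m)^m$. For $m\neq m_0$, the number $H_m(\eta_0)$ is a nonzero algebraic integer, by (S). Its conjugates are values of $H_m$ at roots of $H_{m_0}$, and their product has modulus at least 1. Hence $|H_m(\eta_0)|\ge(m+2)^{-Cm}$.

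Now estimate the coefficient of $\tau^m$ in (11) by Cauchy's inequality, and recall that $w_{m_0}=0$. We get
$$|w_m|\le(m+2)^{C(m+1)}\Big(\epsilon^\theta+\sum_{j<m}|w_j|\Big).$$
By induction, $\max_{m\le M}|w_m|\le\epsilon^\theta\exp(CM^2\ln M)$ for $M\ge2$.

Let $\psi$ be as in the definition of $\|\cdot\|_*$, let $\Psi$ be its $k$-fold integral from 0, and put $v(y)=e^{\xi_0y-s_0y^2/2}$. Apply Jackson's theorem to the Lipschitz function $(\Psi/v)^{(k)}$ and integrate $k$ times. For $M>2k$, this gives a polynomial $\pi$ of degree at most $M$ with $\|\Psi/v-\pi\|_{C^k[0,1]}\le C/M$. Since $\pi$ is bounded on $[0,1]$, its coefficients are at most $C^M$. Moreover,
$$\int(g-cf)(y^mv)^{(k)}\,dy=(-1)^km!\,w_m .$$
Therefore
$$\Big|\int(g-cf)\psi\Big|\le C/M+\epsilon^\theta\exp(CM^2\ln M).$$
Take $M=\lceil\{\ln(1/\epsilon)\}^\kappa\rceil$ and replace $c$ by its real part. This proves the upper bound.

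For the last assertion, let $g_M(y)=\operatorname{sign}\sin\{(M+1)\arccos(2y-1)\}$ on $[0,1]$. It is classical that $g_M$ is orthogonal to all polynomials of degree less than $M$. Since $K$ is entire, Taylor approximation shows that $g_M$ satisfies the hypothesis with some $\epsilon_M$ for which $M^{-1}\ln(1/\epsilon_M)\to\infty$.

The function $g_M$ has $M+1$ intervals of constant sign. Testing against the signed distance to their endpoints gives $\|g_M\|_*\ge1/\{4(M+1)\}$. Testing against a fixed polynomial not orthogonal to $f$ gives $|c|\le C\|g_M-cf\|_*$ for all $c$ and all large $M$. By the triangle inequality, $\inf_c\|g_M-cf\|_*\ge1/(CM)$. This rules out $\kappa=1$. ∎

### D Proof of Theorem 4

Let $\mu=\Delta f$ and
$$U(\xi,s)=\Big\langle\mu,\exp\sum_{j=1}^d(\xi_jy_j-s_jy_j^2/2)\Big\rangle,$$
and define $V$ from $\Delta g$ in the same way. Both are entire and are annihilated by $\partial_{s_j}+\partial_{\xi_j}^2/2$ for each $j$. In the coordinates $\xi_j=x_j/h_j^2$, $s_j=1/h_j^2$, both vanish on the patch $S$. We need two facts about supports.

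(a) *The support of $\mu$ lies neither in finitely many parallel hyperplanes nor in two hyperplanes.* Otherwise $f$ would be harmonic on each component of their complement. These components are unbounded, so compact support would force $f=0$.

(b) *Integrate out some coordinates of $\mu$ against their factors $e^{\xi_jy_j-s_jy_j^2/2}$. For almost all real values of these parameters, the support of the result is the projection of $\operatorname{supp}\mu$ on the remaining coordinates.* Indeed, for each open rational box meeting the projection, choose a test function in the box whose partial pairing with $\mu$ is nonzero. The transform of that pairing is a nonzero entire function of the parameters, so its real zero set is null.

If every $\partial_{\xi_j}$ were everywhere tangent to $S$, then $U(\cdot,s)$ would vanish on an open real set for some $s$, and $\mu$ would be zero. So, after relabeling, a piece of $S$ is a graph
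$$\xi_1=\phi(s_1,\zeta),\qquad\zeta=(\xi_j,s_j)_{j\ge2},$$
over an open box. Let $\mu_\zeta$ be the distribution in $y=y_1$ obtained by integrating out the other coordinates. By (a) and (b), its support is the same infinite compact set for almost every $\zeta$.

**Case 1: $\partial^2_{s_1}\phi\not\equiv0$.** For $\zeta$ in an open set, Theorem 1(i) with $k=0$ shows that $U$ and $V$ are linearly dependent as functions of $(\xi_1,s_1)$. Hence $UV_{\xi_1}-VU_{\xi_1}\equiv0$ on $\mathbb C^{2d}$. On the connected set $\{U\ne0\}$, the ratio $R=V/U$ satisfies
$$R_{s_j}+\tfrac12R_{\xi_j\xi_j}+R_{\xi_j}U_{\xi_j}/U=0,\quad j=1,\ldots,d. \tag{12}$$
Let $A=\{j:R_{\xi_j}\equiv0\}$, which contains 1, and let $B$ be its complement.

Suppose that $B$ is nonempty. For $j\in A$ and $l\in B$, differentiating the $l$-th equation of (12) in $\xi_j$ gives $\partial_{\xi_j}(U_{\xi_l}/U)=0$. Thus $U(\xi,0)=F_1(\xi_A)F_2(\xi_B)$, with nonzero entire functions $F_1$ and $F_2$. The sets
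$$\Big\{\sum_{j\in A}\xi_j^2:F_1(\xi_A)\ne0\Big\}\quad\text{and}\quad\Big\{-\sum_{j\in B}\xi_j^2:F_2(\xi_B)\ne0\Big\}$$
are open and dense in $\mathbb C$, so they meet. This contradicts $U(\xi,0)=(\sum_j\xi_j^2)\int f(y)e^{\xi\cdot y}dy$.

So $B$ is empty, and $R$ is a constant $c$ by (12). Then $g-cf$ is harmonic with compact support, and therefore zero.

**Case 2: $\phi=\alpha(\zeta)+\beta(\zeta)s_1$.** We show that $S$ is straight, so that this case does not occur. By Theorem 1(ii), $e^{\alpha(\zeta)y}\mu_\zeta$ is odd about $\beta(\zeta)$. Hence, for almost every $\zeta$, $\beta(\zeta)$ is the midpoint of the convex hull of one fixed set. So $\beta$ is constant, and after a translation we may take $\beta=0$. Then
$$e^{2\alpha(\zeta)y}\mu_\zeta(y)=-\mu_\zeta(-y). \tag{13}$$

Fix $l\ge2$, and abbreviate $(\xi_l,s_l)$ to $(\xi,s)$. The operator $\partial_s+\partial_\xi^2/2$ annihilates $\mu_\zeta$ and its reflection. Applying it to (13) gives
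$$(\alpha_s+\tfrac12\alpha_{\xi\xi}+y\alpha_\xi^2)\mu_\zeta+\alpha_\xi\,\partial_\xi\mu_\zeta=0\quad\text{on }\{y\ne0\}. \tag{14}$$

Suppose that $\alpha_\xi\neq0$ on a smaller box. There, on $\{y\neq0\}$,
$$\partial_\xi\mu_\zeta=\Theta\mu_\zeta,\qquad\Theta=-y\alpha_\xi-(\alpha_s+\tfrac12\alpha_{\xi\xi})/\alpha_\xi,$$
and so $\partial_s\mu_\zeta=-\tfrac12(\Theta_\xi+\Theta^2)\mu_\zeta$. Equality of the mixed derivatives gives
$$(\Theta_s+\Theta\Theta_\xi+\tfrac12\Theta_{\xi\xi})\mu_\zeta=0.$$
The multiplier is a polynomial in $y$ whose coefficient of $y^2$ is $\alpha_\xi\alpha_{\xi\xi}$. The support of $\mu_\zeta$ is infinite for almost every $\zeta$, so $\alpha_{\xi\xi}=0$.

Now fix all components of $\zeta$ except $\xi$. Then $\Theta=-(a_0+a_1y+a_2\xi)$ for constants $a_0,a_1,a_2$. Write $w=y_l$ and $\mu_\zeta(y)=\int e^{\xi w}T(y,w)\,dw$. By (b), the fixed values can be chosen so that the support of the planar distribution $T$ is the projection of $\operatorname{supp}\mu$ on the $(y_1,y_l)$-plane. By uniqueness of the Laplace transform, the equation $\partial_\xi\mu_\zeta=\Theta\mu_\zeta$ becomes
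$$(w+a_0+a_1y)T=a_2\,\partial_wT\quad\text{on }\{y\neq0\}.$$
If $a_2\ne0$, this is a first order ordinary differential equation in $w$, and compact support forces $T=0$ on $\{y\ne0\}$. If $a_2=0$, then $T$ is supported on two lines. Both conclusions contradict (a).

Therefore $\alpha_\xi\equiv0$, and (14) gives $\alpha_s\equiv0$. Since $l$ was arbitrary, $\alpha$ is constant. An open piece of $S$ thus lies in $\{x_1=\beta+\alpha h_1^2\}$, and by analyticity so does all of $S$. ∎

### E Proof of Theorem 5

We may assume that $\mathcal H$ is a box. Call a set $\{x_j=\beta+\alpha h_j^2\}$ a *mirror* if $Lf$ vanishes on all of it. By analyticity, every straight patch lies in a mirror.

There is at most one mirror for each $j$. Indeed, $\beta$ is fixed by the support, as in Case 2 above. Two different values of $\alpha$ in (13) would then confine the support of $\mu_\zeta$ to one point.

Let $P(x,h)$ be the product of the functions $x_j-\beta_j-\alpha_jh_j^2$ over the mirrors, with $P=1$ if there are none. Then $Q=Lf/P$ is real-analytic. Since $P$ is harmonic in $x$, integration by parts gives
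$$\int P^2Q\,dx=\int P\,\Delta(f*K_h)\,dx=0,\quad\text{for every } h.$$
As $Q(\cdot,h)\not\equiv0$, the function $Q$ takes both signs in $\mathbb R^d\times\mathcal H$.

Every segment joining a small ball where $Q>0$ to one where $Q<0$ meets the zero set of $Q$. So this zero set has positive $(2d-1)$-dimensional measure. It is covered by the countably many analytic hypersurfaces $\{\partial^\iota Q=0,\ \nabla\partial^\iota Q\ne0\}$, where $\iota$ runs over multi-indices. It therefore has positive measure in a connected component $S$ of one of them, and $Q$ vanishes on all of $S$.

As in Appendix D, a piece of $S$ is a graph $\xi_j=\phi(s_j,\zeta)$. For almost every $\zeta$ we have $\mu_\zeta\neq0$, and the multiple zeros of its transform are isolated by Lemma 1. Hence $\partial_{x_j}Lf\ne0$ on a smaller patch $S'$.

The function $Lf$ changes sign across $S'$, so $Lg=0$ there. Also, $\partial_{x_j}Lf=P\,\partial_{x_j}Q$ on $S'$, so $P\neq0$ on $S'$. Thus $S'$ lies in no mirror and is curved. Theorem 4 now applies. ∎

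### F Proofs of the Corollaries

For Corollary 1, we have
$$e^{\alpha y}f_n''=\sum_{i=1}^{n-1}A_i(\delta'_{e_i}-\alpha\delta_{e_i}),\qquad A_i=(Y_{i+1}-Y_i)e^{\alpha e_i}.$$
If this is odd about some point, the reflection exchanges $e_1$ and $e_{n-1}$. Comparing coefficients gives $A_1=A_{n-1}$ and $\alpha A_1=-\alpha A_{n-1}$. Then $\alpha=0$ and $Y_2-Y_1=Y_n-Y_{n-1}$, which is excluded. So every arc is curved, by Theorem 1(ii).

By Theorem 1(i), the linear relations among the $n-1$ analytic functions $h\mapsto K_h'(z(h)-e_i)$ are exactly the multiples of $(Y_{i+1}-Y_i)_i$. Some $n-2$ of these functions are therefore linearly independent. Their determinant at $(h_1,\ldots,h_{n-2})$ is a nonzero analytic function, so the system has rank $n-2$ almost everywhere.

For Corollary 2, take $k=1$ and $f=P$. Then $U(\xi,0)=-\xi\int e^{\xi y}dP(y)$, whose only real zero is 0. A straight arc requires $U(\alpha,0)=0$, so it is constant. By Theorem 1(ii), a constant arc at $\beta$ occurs exactly when $P'$ is odd about $\beta$, that is, when $P$ is symmetric about $\beta$. Every other arc is curved. Theorem 1(i) then determines $P$ up to a factor, which equals 1 because the total mass is 1. ∎
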